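# Avoidable Divergence of Tokens in Self-Attention and the Effect of One Spare Token

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to one token, when the value matrix and the prompt force the tokens of continuous-time self-attention to diverge. Pham et al. proved divergence, for all query–key weights, when the tokens lie on one side of the hyperplane normal to an eigenvector with a positive eigenvalue. We prove a converse. Suppose that some token can be deleted so that the others still straddle all these hyperplanes, and that a generic condition holds at the nonreal eigenvalues. Then one can append coordinates and choose time-independent weights under which the tokens converge, for this prompt and all nearby ones. For almost every such prompt shorter than the width, bounded layer-dependent query–key matrices of rank at most two give convergence without new coordinates. The deleted token cannot be dispensed with: an open set of prompts straddles all the hyperplanes and still diverges under every attention pattern. For Gaussian prompts and symmetric value matrices, we find the limiting probability that divergence is unavoidable.

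## 1 Introduction

A deep Transformer can be viewed as a system of interacting particles, with tokens as particles and depth as time [2, 3]. Without layer normalization, a basic question is whether the tokens stay bounded. Pham et al. [1] studied this question for general weights and reported that the answer affects the performance of trained models.

Their divergence criterion [1, Theorem 3.6] places no condition on the query–key matrix. It does require all tokens to lie on one side of a hyperplane determined by the value matrix, which long random prompts almost never do. Their simulations suggest that divergence is far more common [1, Remark 3.5], so one may hope to weaken this hypothesis. There is also a structural reason for hope. To prevent divergence, attention must cancel the growth along every expanding eigenvector. There may be hundreds of these, each with its own rate, and the same attention matrix acts on all of them.

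We show that the hypothesis can be weakened, but by no more than one token. Related works are discussed in Appendix A.

### 1.1 Our Contribution

Informally, a token is *spare* if the other tokens lie on both sides of every hyperplane in the criterion of [1].

1. We show that *one spare token makes divergence avoidable with time-independent weights*, after appending coordinates, on an open set of inputs (Theorem 3.2). This gives an exact converse to the criterion of [1] as a statement about sets of tokens (Corollary 3.3).
2. We obtain convergence *in the original width*, with the value matrix frozen and layer-dependent query–key matrices of rank at most two (Theorem 3.4).
3. We show that *the spare token is needed*, by exhibiting an obstruction to boundedness that the criterion of [1] does not detect (Theorem 3.5).
4. For Gaussian prompts of length $L$ and symmetric value matrices, we show that *the criterion of [1] misses probability at most $1/(L+1)$* (Corollary 3.6).

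**Organization.** Section 2 recalls the model. Section 3 states the results, and Section 4 treats positional encodings. The main proofs are in Appendix B.

**Notations.** We write $B=V^\top$. A matrix is *Hurwitz* if its eigenvalues have negative real parts. We set $H=\{u\in\mathbb R^L:\sum_ju_j=0\}$ and $h_l=e_l-\frac1L\mathbf 1\in H$.

## 2 Background: Self-Attention Dynamics and One-Sided Prompts

Tokens $x_1,\dots,x_L\in\mathbb R^D$ evolve by

$$
\dot x_l=B\sum_{j=1}^LP_{lj}x_j, \tag{1}
$$

where the attention matrix is

$$
P_{lj}=\frac{e^{x_l^\top Wx_j}}{\sum_ie^{x_l^\top Wx_i}}. \tag{2}
$$

The initial condition $(x_{10},\dots,x_{L0})$ is the *prompt*. The tokens *diverge* if $\|x_l(t)\|\to\infty$ for all $l$. They *converge* if each has a finite limit.

Throughout, the given value matrix $V$ has no eigenvalue on the imaginary axis. Thus $\mathbb R^D=E_+\oplus E_-$, the sum of the unstable and stable subspaces of $B$, and we write $x=x^++x^-$. We assume $E_+\ne0$, since otherwise every prompt converges for $W=0$.

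As in [1, 2], the rescaled tokens $z_l=e^{-tB}x_l$ satisfy

$$
\dot z_l=B\sum_jP_{lj}(z_j-z_l). \tag{3}
$$

A prompt is *one-sided* if some real $\mathbf n$ satisfies $V\mathbf n=\lambda\mathbf n$ with $\lambda>0$ and $\mathbf n^\top x_{l0}>0$ for all $l$.

**Proposition 2.1 (Divergence Criterion, after [1, Theorem 3.6]).** *For a one-sided prompt, the solution of (1) diverges for every measurable row-stochastic $P(t)$.*

Indeed, $\min_l\mathbf n^\top z_l$ is nondecreasing by (3), and $\mathbf n^\top x_l=e^{\lambda t}\mathbf n^\top z_l$. The statement in [1] assumes (2) and that all eigenvalues are positive, but this argument needs neither.

## 3 Avoidable and Unavoidable Divergence of Tokens

**Definition 3.1 (Spare Token).** A family of tokens $(x_j)$ is *balanced* if the following hold whenever $V\mathbf n=\lambda\mathbf n$, $\mathbf n\ne0$ and $\operatorname{Re}\lambda>0$:

- if $\lambda$ and $\mathbf n$ are real, the numbers $\mathbf n^\top x_j$ include a positive one and a negative one;
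- if $\lambda$ is not real, the numbers $\mathbf n^\top x_j$ are not all equal.

A token of a prompt is *spare* if the other $L-1$ tokens are balanced.

Suppose that $L\ge3$ and that any nonreal eigenvalues of $V$ are simple. Then, for almost every prompt, having no spare token means that deleting *any* one token leaves a one-sided prompt.

### 3.1 Time-Independent Weights

An *extension* of $V$ and a prompt consists of a larger value matrix

$$
\tilde V=\begin{pmatrix}V&*\\0&*\end{pmatrix}
$$

and tokens $\tilde x_{10},\dots,\tilde x_{L0}$ whose first $D$ coordinates are the given tokens. These coordinates continue to obey (1). The new coordinates affect them only through the attention matrix. In particular, every extension of a one-sided prompt diverges.

**Theorem 3.2 (Time-Independent Converse).** *Suppose that the prompt has a spare token. Then there are an extension and a time-independent $\tilde W$ of rank at most $L-1$ such that the tokens converge for every initial condition in a neighborhood of the extended prompt.*

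No margin is required. A hyperplane may have just one token on its minority side, arbitrarily close to it. The eigenvalues may be arbitrarily numerous, close together or defective. Since the conclusion holds on an open set, it also limits criteria that claim divergence only for almost every input.

Intuitively, the spare token serves as a register. When it travels from one token toward another, its progress along an eigenvector depends on the eigenvalue. A token that then attends to it receives a spectrally filtered update. Only positive combinations of these filters are available, but their *ratios* decide where the rescaled tokens meet. By a theorem of Pólya, these ratios are flexible enough to put the meeting point at the origin in all expanding directions at once. The new coordinates run this schedule and then hold the tokens at rest. The proof is in Appendices B.1–B.3.

The criterion of [1] depends only on the set of tokens and is inherited by extensions. Among criteria with these two properties it is optimal.

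**Corollary 3.3 (Exact Converse).** *Let $V$ have real spectrum, and let $\mathbf n$ range over its real eigenvectors with positive eigenvalues. Let $\mathcal X\subset\mathbb R^D$ be finite and contained in no hyperplane $\mathbf n^\perp$. The following are equivalent:*

*(a) $\mathcal X\subset\{x:\mathbf n^\top x\ge0\}$ for some $\mathbf n$;*

*(b) every prompt whose set of tokens is $\mathcal X$ diverges, in every extension and for every time-independent $\tilde W$.*

*Proof.* Under (a), all $\mathbf n^\top x_l(t)$ are positive for $t>0$, because softmax weights are positive. Proposition 2.1 then gives (b). If (a) fails, $\mathcal X$ is balanced. List its elements and repeat one. The repeated token is spare, so Theorem 3.2 contradicts (b). ∎

### 3.2 Layer-Dependent Weights

If $W$ may vary with depth, as it does in most Transformers, new coordinates are unnecessary for prompts shorter than the width. The value matrix remains frozen.

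**Theorem 3.4 (Converse in the Original Width).** *Let $L<D$. For almost every prompt with a spare token, the following hold.*

*(a) There is a bounded, piecewise continuous $W(t)$ of rank at most two under which the tokens converge.*

*(b) If all eigenvalues of $V$ have positive real part, there is a piecewise continuous $W(t)$ under which all tokens tend to zero exponentially fast.*

Part (b) covers the value matrices with only positive eigenvalues considered in [1, Theorem 3.6]. The proof is in Appendix B.4.

### 3.3 Necessity of the Spare Token

Both theorems become false if the prompt is only assumed to be balanced.

**Theorem 3.5 (Unavoidable Divergence of Balanced Prompts).** *Let $V$ have $D$ distinct positive eigenvalues, and let $2\le L\le D$. There is a nonempty open set of balanced prompts for which the solution of (1) diverges for every measurable row-stochastic $P(t)$.*

In these prompts, each token is alone on its side of some hyperplane, and close to it. The first token to pay appreciable attention to the others crosses its hyperplane. The proof is in Appendix B.5.

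For example, take $V=\operatorname{diag}(1,2)$, $a=(0.04,-1.5)$ and $a'=(-1.5,0.04)$. The prompt $(a,a')$ diverges under every attention pattern, hence in every extension. The prompt $(a,a',a')$ satisfies Theorem 3.2.

### 3.4 Random Prompts

**Corollary 3.6 (Gaussian Prompts).** *Let $V$ have simple spectrum with $D_+$ positive eigenvalues. Let $3\le L<D$, and let the tokens be independent standard Gaussian vectors.*

*(a) The conclusions of Theorem 3.4 hold with probability at least $1-D_+2^{2-L}$.*

*(b) If $V$ is symmetric, the prompt is one-sided with probability $1-(1-2^{1-L})^{D_+}$. Outside an event of probability at most $1/(L+1)$, either it is one-sided or the conclusions of Theorem 3.4 hold.*

*Proof.* For a fixed real eigenvector, the first $L-1$ tokens have a common sign with probability $2^{2-L}$. The condition at nonreal eigenvalues holds almost surely. A union bound gives (a).

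For symmetric $V$, the $D_+$ sign vectors $(\operatorname{sign}\mathbf n^\top x_{l0})_l$, taken up to a global sign, are independent and uniform on $2^{L-1}$ classes. Let class $0$ be the constant class, and let class $l$ be the one in which only token $l$ differs. These $L+1$ classes are distinct.

The prompt is one-sided exactly when class $0$ occurs. Token $l$ is spare exactly when neither class $0$ nor class $l$ occurs. In the remaining case, class $0$ is the only one of the $L+1$ classes that does not occur. By symmetry, this has probability at most $1/(L+1)$. ∎

Thus, in case (b), if $L\to\infty$ and $D_+2^{1-L}\to c$, the probability that the tokens diverge for every $W(t)$ tends to $1-e^{-c}$. The transition takes place at $L=\log_2D_++O(1)$.

## 4 Beyond Plain Self-Attention: Positional Encodings

**Remark 4.1 (Absolute Encoding).** In the model of [1, Section 4.1], the vectors $x_l+p_l$ satisfy (1)–(2). Our results therefore apply to the shifted tokens.

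**Remark 4.2 (Rotary Encoding).** For even $D$, the model of [1, Section 4.2] adds the term $\langle R_l\overline Q^\top x_l,R_j\overline K^\top x_j\rangle$ to the scores, where $R_l$ is the rotation at position $l$. Proposition 2.1 and Theorem 3.5 allow arbitrary attention matrices, so they remain valid. Theorem 3.4 remains valid with $\overline Q=0$.

Its convergence statements can also be achieved by the rotary term alone, although we then claim no bound on the weights. Along the trajectories of Appendix B.4 the tokens are linearly independent. Hence the rotated queries and keys can be prescribed freely through $\overline Q(t)$ and $\overline K(t)$, and any $L\times L$ score matrix can be produced. Rotary encoding may make divergence more frequent, as [1] observes, but it does not move the threshold in Corollary 3.6.

## 5 Conclusion

The half-space criterion of [1] describes unavoidable divergence up to a single token, and this gap cannot be removed. Our weights are constructed for the given prompt, so the results limit what can be proved for all query–key weights and do not describe typical ones. Theorem 3.2 appends coordinates, some with zero or negative eigenvalues, and we give no bound on their number. We leave open the same-width problem with time-independent $W$, and the same-width problem with $L\ge D$.

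## Appendix A: Related Works

**Asymptotics of Tokens.** The rescaling (3) and its maximum principle go back to [2], and [1] derived the divergence criterion from them. On the sphere, the analogous sufficient condition is the hemisphere condition for clustering [3]. Convergence and blow-up for Gaussian token distributions are studied in [4, 5]. For causal attention on the sphere, [6] shows that attention can hold a token away from the leading value direction. We know of no earlier converse to the criterion of [1].

**Control of Tokens.** The interpolation theorems of [7] use the value matrix and a perceptron as controls. Here the given coordinates can be influenced only through $P$. For $V=I$, equation (3) is a consensus system, whose limit can be placed in the convex hull of the data by choosing the weights; see [8]. For general $V$, the origin need not lie in that hull. In Theorem 3.4 it almost never lies even in the affine span. Our balance condition has the form of Brammer's criterion for linear systems with positive controls [9]. In (1), however, the available inputs are the moving tokens themselves, and Theorem 3.5 shows that this condition is not sufficient.

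**Borrowed Ideas.** Mossel and Peres [10] used Pólya's theorem to realize a prescribed probability as a ratio of polynomials with positive coefficients. Proposition B.2 adapts this idea to matrix arguments. The role of one additional token was suggested by Koplowitz's theorem that time-varying tests of $m$ hypotheses need $m+1$ memory states [12]. Lemma B.3 is the classical Lyapunov–Malkin argument, and Lemma B.4(b) is a high-gain argument from linear control.

## Appendix B: Proofs

In B.1–B.4 we relabel so that token $L$ is spare.

### B.1 Steering with a Spare Token

In this subsection $B$ is restricted to $E_+$. A family of vectors *generates* $E_+$ if it lies in no proper $B$-invariant subspace.

For $i\ne j$, the *move* $(i,j,s)$ runs (3) for time $s$, with token $i$ attending only to $j$ and every other token attending only to itself. Its effect is

$$
z_i\leftarrow z_j+e^{-sB}(z_i-z_j).
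$$

As $s\to\infty$ it tends to the copy $z_i\leftarrow z_j$, which we denote by $(i,j,\infty)$.

**Lemma B.1.** *The differences $x_{i0}^+-x_{j0}^+$ with $i,j<L$ generate $E_+$. Moreover, there are real polynomials $\pi_1,\dots,\pi_{L-1}$, positive at the real eigenvalues of $B$, such that*

$$
\sum_{j<L}\pi_j=1,\qquad\sum_{j<L}\pi_j(B)x_{j0}^+=0 .
$$

*Proof.* Suppose that the differences lie in a proper invariant subspace $E'$. The orthogonal complement of $E'\oplus E_-$ is nonzero and $V$-invariant, with eigenvalues of positive real part. It yields an eigenvector $\mathbf n$, real if its eigenvalue is real, for which the numbers $\mathbf n^\top x_{j0}$, $j<L$, coincide. This contradicts balance.

Stiemke's lemma says that, for a real matrix $M$, either $\pi^\top M=0$ for some entrywise positive $\pi$, or some vector $Mv$ is entrywise nonnegative and nonzero. Let $\lambda$ be a real eigenvalue of $B$. By balance and this lemma, there is a positive probability vector $\pi^\lambda$ with

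$$
\sum_{j<L}\pi_j^\lambda\,\mathbf n^\top x_{j0}=0\qquad\text{for all }\mathbf n\in\ker(V-\lambda).
$$

Choose polynomials $\pi_j^0$ with sum $1$ and $\pi_j^0(\lambda)=\pi_j^\lambda$ for all these $\lambda$. The vector $v=\sum_j\pi_j^0(B)x_{j0}^+$ then lies in $(B-\lambda)E_+$ for each of them. By the primary decomposition, $v\in\chi_0(B)E_+$, where $\chi_0(s)=\prod(s-\lambda)$ runs over the distinct real eigenvalues.

Since the differences generate $E_+$, we can write $v=\chi_0(B)\sum_jf_j(B)x_{j0}^+$ with $\sum_jf_j=0$. Take $\pi_j=\pi_j^0-\chi_0f_j$. ∎

**Proposition B.2.** *There are $d_1,\dots,d_L$ that generate $E_+$ and have sum zero, such that finite sequences of moves take $(x_{l0}^+)_l$ arbitrarily close to $(d_l)_l$.*

*Proof.* **Step 1: available filters.** Fix $\alpha>0$ with $\alpha|\operatorname{Im}\lambda|<\pi$ for all eigenvalues $\lambda$, and set $U=e^{-\alpha B}$. Then $B=-\alpha^{-1}\log U$ is a real polynomial in $U$. The real eigenvalues of $U$ come exactly from those of $B$. Let $\mathcal A=\mathbb R[B]=\mathbb R[U]$, and let $\mathcal C\subset\mathcal A$ be the cone of nonnegative combinations of $I,U,U^2,\dots$.

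Call a linear map $z\mapsto z'$ of $E_+^{L-1}$ *attainable* if

$$
(z_1,\dots,z_L)\mapsto(z_1',\dots,z_{L-1}',z_1')
$$

is a limit of finite compositions of moves. Attainable maps are closed under composition and limits.

For distinct $i,j<L$ and an integer $k\ge0$, apply successively $(L,j,\infty)$, $(L,i,k\alpha)$, $(i,L,\varepsilon)$ and $(L,1,\infty)$. This shows that

$$
z_i\leftarrow z_i+(I-e^{-\varepsilon B})U^k(z_j-z_i)
$$

is attainable. Since $I-e^{-\varepsilon B}=\varepsilon B+O(\varepsilon^2)$, the Lie product formula shows that the forward flow maps of

$$
\dot z_i=B\sum_{j<L}N_j(z_j-z_i),\qquad i<L, \tag{4}
$$

are attainable for all $N_j\in\mathcal C$.

**Step 2: a common multiplier.** Pólya's theorem [11] states, in one variable, that if $f>0$ on $[0,\infty)$, then all coefficients of $(1+u)^Nf(u)$, up to its degree, are positive for all large $N$.

Let $\chi$ be the minimal polynomial of $U$, and write $\pi_j(B)=r_j(U)$ with $\deg r_j<\deg\chi$. The polynomial $r_j$ is positive at the real roots of $\chi$. Therefore $r_j+c\chi^2>0$ on $[0,\infty)$ for large $c$. This polynomial also takes the value $\pi_j(B)$ at $U$. Since the first $\deg\chi$ powers of $U$ span $\mathcal A$, Pólya's theorem gives

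$$
(I+U)^N\pi_j(B)\in\operatorname{int}\mathcal C\qquad\text{for all }j\text{ and all large }N. \tag{5}
$$

The eigenvalues $u$ of $U$ satisfy $|u|<1$, so $1+u\ne0$. By simultaneous Diophantine approximation, there are arbitrarily large $N$ for which all the arguments of $(1+u)^N$ are as close to $0$ as we wish. The eigenvalues of $B$ have positive real part. We can therefore fix $N$ satisfying (5) such that $-B(I+U)^N$ is Hurwitz.

**Step 3: centering.** Put $w_1=2/L$ and $w_j=1/L$ for $1<j<L$. For large $t$, set

$$
E=e^{-tB(I+U)^N},\qquad \Pi_j=(I-E)^{-1}\bigl(\pi_j(B)-w_jE\bigr).
$$

Then $\sum_j\Pi_j=I$, and $\Pi_j\to\pi_j(B)$ as $t\to\infty$. By (5), we can fix $t$ with $N_j=(I+U)^N\Pi_j\in\mathcal C$ for all $j$.

With these coefficients, (4) reads $\dot z_i=B(I+U)^N(y-z_i)$, where $y=\sum_j\Pi_jz_j$ is conserved. By Lemma B.1, its state at time $t$ is

$$
d_i=Ex_{i0}^++(I-E)y=E\Bigl(x_{i0}^+-\sum_{j<L}w_jx_{j0}^+\Bigr).
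$$

Together with $d_L=d_1$, these vectors have sum zero. They generate $E_+$ by Lemma B.1, because $E$ is invertible and commutes with $B$. ∎

### B.2 Holding the Tokens at Rest

In the next lemma $B$ is an arbitrary square matrix, possibly singular, and $W=QK^\top$. Consider a configuration $X^*$ with $\sum_lx_l^*=0$ and $Q^\top x_l^*=0$ for all $l$, and set

$$
C=\frac1L\sum_jx_j^*(K^\top x_j^*)^\top .
$$

We call $X^*$ a *sink* if $Q^\top BC$ is Hurwitz and $B(I+CQ^\top)$ is Hurwitz on the range of $B$. A sink need not be an isolated equilibrium.

**Lemma B.3.** *For every neighborhood of a sink, all solutions starting close enough to the sink converge to equilibria in that neighborhood.*

*Proof.* Let $\nu(u,X)$ be the average of the $x_j$ with weights proportional to $e^{u^\top K^\top x_j}$, so that $\dot x_l=B\nu(Q^\top x_l,X)$. We have $\nu(0,X)=\bar x$, the mean of the tokens, and $\partial_u\nu(0,X^*)=C$. Set

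$$
y_l=Q^\top(x_l-\bar x),\qquad v=B\nu(Q^\top\bar x,X),\qquad w=(y_1,\dots,y_L,v).
$$

Below, $o(\|w\|)$ denotes $\|w\|$ times a factor that tends to zero as $X\to X^*$.

Expanding in the query gives $\dot x_l=v+BCy_l+o(\|w\|)$, and hence $\dot{\bar x}=v+o(\|w\|)$. The differential of $v$ at $X^*$ is $\delta X\mapsto B(I+CQ^\top)\delta\bar x$. Therefore

$$
\dot y_l=Q^\top BCy_l+o(\|w\|),\qquad\dot v=B(I+CQ^\top)v+o(\|w\|).
$$

Since $v$ lies in the range of $B$, a quadratic Lyapunov function gives $\|w(t)\|\le c\,e^{-t/c}\|w(0)\|$ while $X$ stays in a small fixed ball around $X^*$. In that ball $\|\dot X\|=O(\|w\|)$, so the length of the trajectory is $O(\|w(0)\|)$. As $w$ vanishes at $X^*$, a solution starting close enough never leaves the ball, and it converges. ∎

The feedback that holds the tokens at rest is present from the start, so it must not disturb their approach. In the next lemma, (b) provides stability and (a) protects the approach.

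**Lemma B.4.** *There is a monic real polynomial $p$, with roots of positive real part and $p(B|_{E_+})=0$, with the following property. Let $\mathcal R=\mathbb R[s]/(p)$, and let $b\in\mathcal R$ be the class of $s$. There are a linear form $\phi$ on $\mathcal R$ and a number $S>0$ such that:*

*(a) the function $\gamma(\tau)=S\tau+\phi(e^{-\tau b}-1)$ has $\gamma'>0$ on $[0,\infty)$;*

*(b) the linear map $J(f,a)=(bf,0)+\frac{\phi(f)+a}{L}(b,-S)$ of $\mathcal R\times\mathbb R$ is Hurwitz.*

*Proof.* Start with the characteristic polynomial of $B|_{E_+}$. For each irreducible quadratic factor $(s-a)^2+\beta^2$, counted with multiplicity, multiply by $s-a$. Multiply by $s-1$ if needed to make the degree $n$ even. Call the result $p$.

Let $r(\tau)$ have Laplace transform $1/(\sigma p(-\sigma))$. Its derivative is a convolution of nonnegative functions of the forms $e^{-a\tau}$ and $e^{-a\tau}(1-\cos\beta\tau)/\beta^2$. Thus $r$ is nondecreasing. It is analytic, with $r(\tau)=\tau^n/n!+O(\tau^{n+1})$. Also, $r-1/p(0)$ solves $p(-\partial)y=0$, so it decays together with all its derivatives.

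Set $\Omega(\sigma)=((\sigma-1)^2+\omega^2)^{n/2}$ and

$$
\psi=\Omega(\partial)r=\sum_{j=0}^{n/2}\binom{n/2}{j}\omega^{n-2j}(\partial-1)^{2j}r .
$$

We have $\psi(0)=1$. Every summand is positive on an interval $(0,\tau_0]$ independent of $\omega$. On $[\tau_0,\infty)$ we have $\psi\ge\omega^nr(\tau_0)-O(\omega^{n-2})$. Fix $\omega$ so large that $\psi>0$ everywhere.

As $\phi$ varies, the functions $\phi(be^{-\tau b})$ run through all solutions of $p(-\partial)y=0$. So for any $\rho>0$ we can set $S=\rho\,\Omega(0)/p(0)>0$ and choose $\phi$ with

$$
\gamma'(\tau)=S-\phi(be^{-\tau b})=\rho\psi(\tau).
$$

This proves (a).

The derivatives of $r$ of order less than $n$ vanish at zero. Taking Laplace transforms therefore gives the identity of rational functions

$$
\frac S\sigma-\phi\Bigl(\frac b{\sigma+b}\Bigr)=\frac{\rho\,\Omega(\sigma)}{\sigma p(-\sigma)}.
$$

Put $\sigma=-s$. By the determinant formula for a rank-one perturbation,

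$$
\det(s-J)=sp(s)\Bigl[1+\frac S{Ls}-\frac1L\phi\Bigl(\frac b{s-b}\Bigr)\Bigr]=sp(s)+\frac\rho L\bigl((s+1)^2+\omega^2\bigr)^{n/2}.
$$

As $\rho\to\infty$, $n$ roots tend to $-1\pm i\omega$. The sum of all roots is $-\rho/L+O(1)$, so the last root tends to $-\infty$. A large $\rho$ gives (b). ∎

### B.3 Proof of Theorem 3.2

Fix $(d_l)$ from Proposition B.2, and $p,\phi,S$ from Lemma B.4.

**Step 1: the head.** A token is a tuple

$$
(\xi,q,k,y,c)\in(\mathcal R\otimes H)\times H\times H\times E_-\times\mathbb R^N .
$$

Both $b$ and $\phi$ act on the first factor of $\mathcal R\otimes H$, so $\phi(\xi)\in H$. With $\Lambda=\operatorname{diag}(1,\dots,N)$, define the value map by

$$
\tilde B(\xi,q,k,y,c)=(b\xi,\,-Sk,\,0,\,By,\,-\Lambda c).
$$

The score of token $l$ for token $j$ is $u_l^\top k_j$, where

$$
u_l=q_l+\phi(\xi_l)+Mc_l\in H .
$$

This is a time-independent bilinear form of rank at most $L-1$. The coordinate $c$ will serve as a clock. Its dimension $N$ and the map $M:\mathbb R^N\to H$ are chosen in Step 5. The keys $k_j$ are constant in time. When $k_j=h_j$, the scores in row $l$ are the entries of $u_l$.

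**Step 2: a stable landing trajectory.** The affine space

$$
\mathcal Z=\{k_l=h_l,\ y_l=0,\ c_l=0\text{ for all }l\}
$$

is invariant, and the dynamics on it do not depend on $N$ or $M$. For $\sigma\ge0$, define $X_\sigma\in\mathcal Z$ by

$$
\xi_l=e^{-\sigma b}\otimes h_l,\qquad q_l=(S\sigma-\phi(1))h_l .
$$

At $X_\sigma$ we have $u_l=\gamma(\sigma)h_l$, and so

$$
\sum_jP_{lj}h_j=\theta(\sigma)h_l,\qquad\theta=\frac{e^{\gamma}-1}{e^{\gamma}+L-1}.
$$

Hence $X_{\sigma(t)}$ is a solution when $\dot\sigma=-\theta(\sigma)$. By Lemma B.4(a), it converges to $X_0$.

The configuration $X_0$ has mean zero and zero queries. At this point,

$$
Cu=\tfrac1L(1\otimes u,\,-\phi(1)u,\,u,\,0,\,0),\qquad\tilde BCu=\tfrac1L(b\otimes u,\,-Su,\,0,\,0,\,0).
$$

Thus $Q^\top\tilde BC=-\gamma'(0)I/L$. On the range $\{k=0\}$ of $\tilde B$, the map $\tilde B(I+CQ^\top)$ is block triangular, with diagonal blocks $J\otimes I_H$, $B|_{E_-}$ and $-\Lambda$. So $X_0$ is a sink.

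Every equilibrium in $\mathcal Z$ near $X_0$ is also a sink, for all $N$ and $M$. Indeed, $\dot q_l=0$ forces uniform attention, so $u_l=0$. Then $\dot\xi_l=0$ gives $\sum_l\xi_l=0$, and hence $\sum_lq_l=0$. The triangular form persists. The matrices that must be Hurwitz, other than $-\Lambda$, vary continuously and do not involve $N$ or $M$.

Let $\ell_0=L\int_0^\infty e^{-\gamma}$, which is finite because $\gamma(\tau)=S\tau+O(1)$. By Lemma B.3 and continuity of the flow, we can fix $\eta>0$ such that every point of

$$
\mathcal K=\{X\in\mathcal Z:\|X-X_\sigma\|\le\eta\text{ for some }\sigma\in[0,\ell_0]\}
$$

converges to a sink. This $\eta$ does not depend on $N$ or $M$.

**Step 3: a moving frame.** Let $\kappa$ be a large horizon, chosen last, and put $\tau=\kappa-t$. Start with $k_l=h_l$, $y_l=x_{l0}^-$ and $c_l=S\kappa\mathbf 1$. Then

$$
Mc_l(t)=g(t):=S\kappa\beta(t),\qquad\beta(t)=M(e^{-t},\dots,e^{-Nt})^\top .
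$$

Write $\xi_l=e^{-\tau b}\zeta_l$ and $q_l=(S\tau-\phi(1))h_l+a_l$. The variables $Y=(\zeta_l,a_l)_l$ satisfy

$$
\dot\zeta_l=b\sum_jP_{lj}(\zeta_j-\zeta_l),\qquad\dot a_l=-S\sum_jP_{lj}(h_j-h_l), \tag{6}
$$

and the queries are

$$
u_l=S\tau h_l+g(t)+\bigl[a_l-\phi(1)h_l+\phi(e^{-\tau b}\zeta_l)\bigr]. \tag{7}
$$

The bracket is affine in $Y$, with coefficients bounded uniformly for $\tau\ge0$. Let $Y^*=(1\otimes h_l,0)_l$.

**Step 4: the waiting phase.** We claim that there is $\delta>0$, independent of $T$, $N$ and $M$, with the following property. If

$$
\|Y(T)-Y^*\|\le\delta\qquad\text{and}\qquad\|\beta(t)\|_\infty\le\tfrac18\ \text{ for }t\ge T, \tag{8}
$$

and $\kappa$ is large enough, then the $(\xi,q,k)$ coordinates at time $\kappa$ define a point of $\mathcal K$.

Let $\bar Y$ solve (6)–(7) with $g=0$ and $\bar Y(T)=Y^*$. It corresponds to $X_{\sigma(t)}$ with $\sigma(T)=\kappa-T$. The lag $\ell=\sigma-\tau$ starts at zero. Since $\gamma$ is increasing,

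$$
0\le\dot\ell=1-\theta(\sigma)\le Le^{-\gamma(\tau)}.
$$

Hence $0\le\ell\le\ell_0$ on $[T,\kappa]$. As $\bar Y=(e^{-\ell b}\otimes h_l,\,S\ell h_l)_l$, we have $\|\bar Y\|\le R-\eta$ for a constant $R$ independent of $T,N,M,\kappa$.

For large $\kappa$, we have $\|g(t)\|_\infty\le S\tau/4+1$ on $[T,\kappa]$. This follows from (8) when $t\le\kappa/2$, and from $\|g(t)\|\le C_M\kappa e^{-t}$ otherwise.

Consider the convex region $\|Y\|\le R$, $\|g\|_\infty\le S\tau/4+1$. By (7), each diagonal score there exceeds the other scores in its row by at least $S\tau/2-O(1)$. The off-diagonal entries of $P$ and their first derivatives are therefore $O(e^{-S\tau/2})$. Only these entries occur in (6). So its right-hand side is Lipschitz in $(Y,g)$ with constant $C_0e^{-S\tau/2}$, where $C_0$ is independent of $T,N,M,\kappa$.

As long as $\|Y-\bar Y\|\le\eta$, Grönwall's inequality gives

$$
\|Y-\bar Y\|\le e^{2C_0/S}\Bigl(\delta+C_0C_M\kappa\int_T^\kappa e^{-S(\kappa-t)/2}e^{-t}\,dt\Bigr).
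$$

The second term tends to zero as $\kappa\to\infty$. With $\delta=\frac\eta2e^{-2C_0/S}$, the bound stays below $\eta$ up to time $\kappa$. At that time $\tau=0$, so the state is within $\eta$ of $X_{\ell(\kappa)}$ in the coordinates $(\xi,q,k)$. This proves the claim.

**Step 5: the steering phase.** Define $\varpi:\mathcal R\otimes H\to E_+$ by

$$
\varpi(f\otimes u)=f(B)\sum_ju_jd_j .
$$

This map is onto because the $d_j$ generate $E_+$. It satisfies $\varpi b=B\varpi$, and $\varpi(1\otimes h_l)=d_l$ because $\sum_jd_j=0$.

By Proposition B.2, some sequence of moves takes $(x_{l0}^+)_l$ to a configuration $(\varpi\hat\zeta_l)_l$ with $\|(\hat\zeta_l,0)_l-Y^*\|\le\delta/2$. Let $T$ be its duration and $P^0(t)$ its attention matrix. Define $Y(0)$ by solving (6) backward from $Y(T)=(\hat\zeta_l,0)_l$, with $P=P^0$. Then $\varpi\zeta_l(0)=x_{l0}^+$, and $Y(0)$ does not depend on $N$, $M$ or $\kappa$.

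Solutions of (6) from this $Y(0)$ are bounded on $[0,T]$, uniformly over row-stochastic $P(t)$. By Grönwall's inequality, there is $\varepsilon>0$ such that $\|Y(T)-Y^*\|\le\delta$ whenever

$$
\int_0^T\max_{l,j}|P_{lj}-P^0_{lj}|\,dt\le2\varepsilon .
$$

Set $\beta^0(t)=\frac12h_j-h_i$ during a move of $i$ toward $j$, and $\beta^0(t)=0$ for $t\ge T$. For every $l$, the largest entry of $h_l+\beta^0(t)$ is at the token to which $l$ should attend. It exceeds the other entries by at least $\frac12$.

By the Weierstrass theorem, polynomials in $e^{-t}$ without constant term are uniformly dense among continuous functions on $[0,\infty)$ that vanish at infinity. We can therefore fix $N$ and $M$ such that $\|\beta-\beta^0\|_\infty\le\frac18$ outside a subset of $[0,T)$ of measure at most $\varepsilon$.

By (7), $u_l/(S\kappa)\to h_l+\beta(t)$ uniformly on $[0,T]$ as $\kappa\to\infty$. Outside the exceptional subset, the correct entry of this limit leads by at least $\frac14$, so $P\to P^0$ uniformly there. Hence (8) holds for all large $\kappa$.

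**Step 6: conclusion.** The head is now fixed. Let $\mathcal O$ be the interior of the set of initial conditions whose solutions converge. It contains all sinks by Lemma B.3. It also contains the initial point of any solution that enters it. Thus $\mathcal K\subset\mathcal O$.

As $\kappa\to\infty$, we have $c_l(\kappa)\to0$. We also have $y_l(\kappa)\to0$. Indeed,

$$
\dot y_l=By_l+B\sum_jP_{lj}(y_j-y_l),
$$

the matrix $B|_{E_-}$ is Hurwitz, and $\int_0^\kappa\|P-I\|\,dt$ is bounded independently of $\kappa$ by Step 4. The distance from the state at time $\kappa$ to the compact set $\mathcal K$ therefore tends to zero. For large $\kappa$ that state lies in $\mathcal O$, and so does the initial state.

Finally, the map $\Pi(\xi,q,k,y,c)=e^{\kappa B}\varpi\xi+y$ is onto $\mathbb R^D$. It satisfies $\Pi\tilde B=B\Pi$ and sends the initial tokens to $x_{10},\dots,x_{L0}$. In linear coordinates whose first $D$ entries are given by $\Pi$, the system is an extension of the given one. ∎

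### B.4 Proof of Theorem 3.4

**Step 1: realizing prescribed scores.** Let $X(t)\in\mathbb R^{L\times D}$ have the tokens as rows. Suppose that it solves (1) with $P(t)=\operatorname{softmax}G(t)$ and has rank $L$ at all times. Put $X^\dagger=X^\top(XX^\top)^{-1}$ and $W=X^\dagger G(X^\dagger)^\top$. Then $XWX^\top=G$, so $X$ solves (1)–(2), and $\operatorname{rank}W\le\operatorname{rank}G$.

The rank condition costs only a null set of prompts. Let $(\Psi_t)_{t\ge0}$ be bijections of $\mathbb R^{L\times D}$ such that $(t,Y)\mapsto\Psi_t^{-1}(Y)$ is locally Lipschitz. The matrices of rank less than $L$ form finitely many manifolds of codimension at least $D-L+1\ge2$. So the prompts whose trajectories under $\Psi_t$ meet them have Hausdorff dimension at most $LD-1$.

All parameters below are taken from fixed countable dense sets. Each choice defines such a family $\Psi_t$ on the whole space, if positivity of $P$ is disregarded. We discard the corresponding countably many null sets.

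The matrix $B$ is not scalar, since a positive scalar matrix admits no balanced family of fewer than $D$ tokens. Its invariant subspaces of dimension $L-1$ thus form a proper algebraic subset of the Grassmannian. We also discard the null set of prompts whose differences span one of them.

**Step 2: steering.** In a move, let $\iota(l)$ be the token to which $l$ attends. Replace the move by the scores

$$
G_{lj}=\kappa\cos\frac{2\pi(j-\iota(l))}{L}.
$$

This matrix has rank at most two, and its softmax tends to the required attention matrix as $\kappa\to\infty$. By Proposition B.2, using rational durations and an integer $\kappa$, we reach a time $T$ at which $(z_l^+(T))_l$ is as close as we wish to $(d_l)_l$.

From now on we work with the vectors $e^{-TB}x_l(T+t)$, which again solve (1). This changes $W$ only by a fixed congruence. Write their initial values as $m(0)+a_l$ with $\sum_la_l=0$. Set $\mathcal D=\operatorname{span}(a_l)$ and $C_ag=\sum_jg_ja_j$ for $g\in H$.

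The space $\mathcal D$ has dimension $L-1$ and is not $B$-invariant. Otherwise, solving (1) backward would show that the differences of the prompt span it too.

**Step 3: proof of (a).** Let every row of $P$ equal $\frac1L\mathbf 1+g(t)$, with $g(t)\in H$. The tokens are then $m(t)+a_l$, where

$$
\dot m=B(m+C_ag).
$$

Since the $d_l$ generate $E_+$, the pair $(B|_{E_+},BC_d)$ is controllable. By pole placement, there is $F:\mathbb R^D\to H$, vanishing on $E_-$, such that $B(I+C_dF)$ is Hurwitz on $E_+$. We fix $F$ before choosing the accuracy in Step 2. If $a^+$ is close to $d$, the block triangular matrix $A=B(I+C_aF)$ is Hurwitz, whatever $a^-$ is.

Choose $\mu>0$ such that $A+\mu I$ is Hurwitz, and use $g=Fm+e^{-\mu t}g_0$ with $g_0\in H$. Then

$$
m(t)=e^{-\mu t}(v+o(1)),\qquad v=-(A+\mu I)^{-1}BC_ag_0 .
$$

In particular, the tokens converge. The equation for $m^+$ does not involve $m^-$ or $a^-$. So if Step 2 is accurate enough and $g_0$ is small, then $\|g(t)\|_\infty\le1/(2L)$ for all $t$, and $P$ is positive.

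We can choose such a $g_0$ with $v\notin\mathcal D$. If not, $B\mathcal D\subset(A+\mu I)\mathcal D$, and equality holds by dimension. Since $A\mathcal D\subset B\mathcal D$, this gives $\mathcal D\subset B\mathcal D$. Then $\mathcal D$ would be invariant, a contradiction.

Let $m_\perp$ be the component of $m$ orthogonal to $\mathcal D$. It never vanishes, by Step 1. Since $v\notin\mathcal D$, we have $\|m_\perp(t)\|\ge ce^{-\mu t}$ for some $c>0$.

Let $k(t)\in\mathcal D$ be the vector for which $k^\top a_j-\log(\frac1L+g_j)$ is independent of $j$. It exists and is unique because the only linear relation among the $a_j$ is $\sum_ja_j=0$. Moreover, $\|k\|=O(\|g\|)=O(e^{-\mu t})$. The matrix

$$
W=\frac{m_\perp k^\top}{\|m_\perp\|^2}
$$

is therefore bounded and has rank at most one. Its scores are $k^\top(m+a_j)$, which give the prescribed $P$. On $[0,T]$, the matrix $W$ is bounded by compactness. This proves (a).

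**Step 4: proof of (b).** Now $E_-=0$. Use instead

$$
P=\mathbf 1\bigl(\tfrac1L\mathbf 1+Fm\bigr)^\top-\varepsilon\bigl(I-\tfrac1L\mathbf 1\mathbf 1^\top\bigr),\qquad\dot m=(A+\varepsilon B)m .
$$

Substitution shows that $e^{-\varepsilon tB}(m(t)+a_l)$ solves (1). For small $\varepsilon>0$ and an accurate enough Step 2, the matrix $A+\varepsilon B$ is Hurwitz and $P$ stays positive. All tokens tend to zero exponentially. Step 1 with $G_{lj}=\log P_{lj}$ provides $W(t)$. ∎

### B.5 Proof of Theorem 3.5

Let $\mathbf n_1,\dots,\mathbf n_D$ be a basis of eigenvectors, with eigenvalues $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$. Set $\delta=\lambda_{\min}/(12\lambda_{\max})$. For $k\le L$, require

$$
0<\mathbf n_k^\top x_{k0}<\delta,\qquad-2<\mathbf n_k^\top x_{l0}<-1\quad(l\ne k).
$$

For $k>L$, require that the numbers $\mathbf n_k^\top x_{l0}$ take both signs. This defines a nonempty open set of balanced prompts.

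For $k\le L$, put $y_{lk}=\mathbf n_k^\top z_l$. By (3),

$$
\dot y_{lk}=\lambda_k\sum_jP_{lj}(y_{jk}-y_{lk}),
$$

so these numbers stay in $[-2,1]$. Let $\mu_l(t)=\int_0^t(1-P_{ll})$. Then $|y_{lk}(t)-y_{lk}(0)|\le3\lambda_{\max}\mu_l(t)$. Let $t_1\in(0,\infty]$ be the first time at which some $\mu_l$ reaches $1/(6\lambda_{\max})$. Until that time, $y_{lk}\le-\frac12$ whenever $l\ne k$.

If $t_1=\infty$, then $|\mathbf n_k^\top x_l(t)|\ge\frac12e^{\lambda_kt}$ for all $t$ and all $l\ne k$. Since $L\ge2$, every token diverges.

Otherwise, let $\mu_k(t_1)=1/(6\lambda_{\max})$. If $y_{kk}\ge0$ throughout $[0,t_1]$, then $\dot y_{kk}\le-\frac12\lambda_{\min}\dot\mu_k$ almost everywhere on that interval. This gives

$$
y_{kk}(t_1)<\delta-\frac{\lambda_{\min}}{12\lambda_{\max}}=0,
$$

a contradiction. So at some time in $[0,t_1]$, the numbers $y_{1k},\dots,y_{Lk}$ are all negative. The configuration is then one-sided with respect to $-\mathbf n_k$, and it diverges by Proposition 2.1. ∎
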